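# How Many Simulations Does Coordinated Matching Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated matching chooses a batch of $k$ queries by simulating a sequential policy $N$ times and finding the batch closest to the simulated ones. We ask how large $N$ must be for the chosen batch to match the policy itself nearly as well as the best batch. Although every simulation supplies $k$ points, the answer is nearly linear in $k$. On Euclidean pools of polynomial size, the minimax relative excess cost is $\min\{1,\sqrt{k/N}\}$, up to a factor $k^{o(1)}$, for every $N$. We also prove a constant-factor gap in three dimensions: one simulation guarantees twice the optimal cost, but no method guarantees a factor below $3/2$ from $2^{(\log k)^{1/6}}$ simulations. The lower bounds are unconditional and allow unlimited computation. They are obtained by making minimum-cost matchings act as decoders for a locally decodable code.

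## 1. Introduction

We study the selection of a batch of $k$ examples from a pool of $n$ unlabeled points. Azimi et al. (2012) proposed to make this choice by imitating a sequential active learning policy. Running the policy for $k$ steps on simulated labels produces a random set of $k$ examples. Their method draws $N$ such sets and seeks the batch with the smallest total matching cost to them, a problem they call *bounded coordinated matching* (BCM). They showed that BCM is NP-hard, gave a greedy algorithm, and used $N=20$ for batch sizes 10 and 20.

The simulated sets only stand in for the distribution of the policy, so even an exact BCM solution has a statistical error. It is natural to expect that this error hardly depends on $k$. A larger batch has more points to choose, but each simulation also supplies more points. On a line this expectation is correct, and $O(1/\varepsilon^2)$ simulations give a factor $1+\varepsilon$ for every $k$.

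Known general guarantees for related problems do grow with $k$. Ding and Liu (2018) studied the same objective with unrestricted centers in $\mathbb R^d$, and reduced the input to a weighted sample of $\tilde O(kd/\varepsilon^2)$ sets. Braverman et al. (2022) obtained coresets of that order for Wasserstein barycenters. These results control the costs of many solutions at once. Briët et al. (2017) showed that, for abstract smooth functions on the Boolean cube, the failure of such uniform convergence is essentially equivalent to the existence of locally decodable codes (Katz & Trevisan, 2000). Their work is the closest to ours in spirit. However, it does not concern matching costs, and a problem can be easy to learn even when uniform convergence fails (Shalev-Shwartz et al., 2010). We know of no earlier lower bound on the number of simulations needed to choose a batch.

This paper shows that every method needs a nearly linear number. In particular, if $k^a\,\mathrm{poly}(\log n,1/\varepsilon)$ simulations always suffice for a factor $1+\varepsilon$, then $a\ge1$. In our instances a good batch spells out a codeword, and each simulation tests one bit of the message. The test touches the whole codeword, so it matters to the cost, yet it reveals only that bit.

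Our second result concerns constant accuracy. Here the direct approach would need codes with a constant number of queries. The shortest ones we know of encode $m$ bits in length $2^{2^{O((\log\log m)^2)}}$ (arXiv:2612.15483), which could give only $2^{(\log k)^{o(1)}}$ simulations. We avoid this limitation by amplifying the gap inside the matching problem. The result is a lower bound of $2^{(\log k)^{1/6}}$ simulations for any factor below $3/2$, already in $\mathbb R^3$.

## 2. Learning a Batch from Simulations

### 2.1. The Objective

Let $\mathcal D$ be a pool of $n$ points in a Euclidean space. A *batch* is a $k$-element subset of $\mathcal D$. The BCM cost between two batches is

$$W(\mu,S)=\min_{\pi:\mu\to S\text{ bijective}}\ \sum_{a\in\mu}\|a-\pi(a)\|^2 .$$

Its square root is a metric. For a distribution $P$ on batches, put

$$F_P(\mu)=\mathbb E_{S\sim P}W(\mu,S),\qquad \mathrm{OPT}_P=\min_\mu F_P(\mu).$$

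A *learner* knows $\mathcal D$, receives $N$ independent draws from $P$, and returns a batch $\hat\mu$, possibly at random. We treat the policy as a black box, so $P$ is arbitrary. Every $P$ arises from a randomized policy, namely the one that draws $S$ and queries its elements in turn.

**Definition 1.** *The minimax ratio $\rho_N(\mathcal D)$ is the infimum of the numbers $\rho$ for which some learner satisfies $\mathbb E F_P(\hat\mu)\le\rho\,\mathrm{OPT}_P$ for all $P$.*

### 2.2. Main Results

Logarithms are in base 2. We first record upper bounds, which follow by standard arguments.

**Theorem 1.** *Returning one simulated batch achieves ratio 2. An exact BCM solution achieves ratio $1+O(\sqrt{k\log n/N})$, and ratio $1+8/\sqrt N$ if the pool lies on a line (proof in Appendix A).*

The general rate is optimal up to a factor $k^{o(1)}$.

**Theorem 2.** *For all large $k$ there is a pool of at most $k^3$ points such that, for every $N\ge1$,*

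$$\rho_N(\mathcal D)\ \ge\ 1+2^{-O(\sqrt{\log k\log\log k})}\min\{1,\sqrt{k/N}\}.$$

*For each fixed $\gamma\in(0,1)$ and all large $k$, there is also such a pool with $\rho_N(\mathcal D)\ge1+(\log k)^{-O(1/\gamma)}$ for all $N\le k^{1-\gamma}$.*

These pools have high dimension, but a dependence on $k$ remains in dimension three.

**Theorem 3.** *There is a constant $c_0>0$ such that, for all large $k$, some pool of at most $2k$ points in $\mathbb R^3$ has $\rho_N(\mathcal D)\ge1+\Omega(1/\log^4k)$ for all $N\le k^{c_0}$.*

**Theorem 4.** *For all large $k$, some pool of at most $2k$ points in $\mathbb R^3$ has $\rho_N(\mathcal D)\ge3/2$ for all $N\le2^{(\log k)^{1/6}}$.*

**Plan of the Proofs.** Section 3 replaces the geometry by a game in which matching costs can be prescribed freely. Section 4 hides a code in such a game and proves Theorems 2 and 3. Section 5 takes a product of these games and proves Theorem 4.

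## 3. Matching Games

**Definition 2.** *A game of width $K$ consists of a finite set $A$ of at least $K$ candidates and a finite collection of tests. A test $S$ is a set of $K$ slots, and different tests have different slots. Each candidate $a$ and slot $v$ have a cost $c(a,v)\in[0,1]$. The size of the game is the total number of candidates and slots.*

For any $\mu\subseteq A$, let $c(\mu,S)$ be the minimum cost of a partial matching between $\mu$ and $S$, where each unmatched slot pays 1. If $|\mu|=K$, this is the minimum cost of a perfect matching. Adding a candidate lowers $c(\mu,S)$ by an amount in $[0,1]$. For a distribution $P$ on tests, the objective is

$$H_P(\mu)=|\mu|+2\,\mathbb E_{S\sim P}\,c(\mu,S).$$

A *realization* of a game is a pool together with a randomized map from tests to batches. We write $F_P$ for the BCM objective of the image of $P$. Since the map does not depend on $P$, a learner for the pool can be run on samples from the game.

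We use two realizations, constructed in Appendices B and C. The first preserves the width. The second nearly preserves the objective.

**Lemma 1.** *Let $q\ge4$ be an integer, and suppose each slot of a game of size $n_0$ has cost below 1 for at most $2q$ candidates. There is a realization with batch size $K$ whose pool contains $A$ and has at most $25qn_0$ points, such that $F_P\le2K$ and:*

1. *Every batch can be replaced, independently of $P$, by a batch contained in $A$ without increasing $F_P$.*
2. *On batches contained in $A$, $F_P$ equals $H_P/(8\sqrt2\,q)$ plus a constant.*

**Lemma 2.** *For $0<\eta<1$, a game of size $n_0$ has a realization in $\mathbb R^3$ with $(n_0/\eta)^{O(1)}$ points such that:*

1. *$\mathrm{OPT}_P\le(1+\eta)H_P(\mu)$ for every $K$-element set $\mu\subseteq A$.*
2. *Every batch $\mu'$ determines, independently of $P$, a set $\mu\subseteq A$ with $F_P(\mu')\ge(1-\eta)H_P(\mu)$.*

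**Padding.** A lower bound for batch size $k'$ extends to any $k>k'$. Add $k-k'$ points, sufficiently far from the pool and from each other, and include them in every simulated batch. A batch omitting one of them is worse than every batch containing them all. Batches containing them all keep their original costs.

## 4. Hiding a Code in a Batch

### 4.1. Parity Codes

Throughout, $q\ge4$ is a power of two.

**Definition 3.** *A $(q,m)$-parity code on a set $\Omega$ consists of $m$ partitions $\mathcal B_1,\dots,\mathcal B_m$ of $\Omega$ into blocks of size $q$, and a word $y^x:\Omega\to\{0,1\}$ for each $x\in\{0,1\}^m$, such that $y^x$ has parity $x_i$ on every block of $\mathcal B_i$.*

The map $x\mapsto y^x$ is injective, so $m\le|\Omega|$. We use the classical decoding of Reed–Muller codes along lines (see Yekhanin, 2012).

**Lemma 3.** *For $d\ge2$ there is a parity code with $|\Omega|=q^d$ and $m=\binom{q+d-2}{d-1}$.*

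*Proof.* Let $\Omega=\mathbb F_q^d$. The homogeneous polynomials of degree $q-1$ form an $m$-dimensional space of functions on $\Omega$. Hence there are points $v_1,\dots,v_m$, necessarily nonzero, at which their values can be prescribed freely. Let $f_x$ be the polynomial with $f_x(v_i)=x_i$, and let $\mathcal B_i$ consist of the lines in direction $v_i$.

The sum $\sum_{s\in\mathbb F_q}s^j$ is 0 for $0\le j<q-1$ and 1 for $j=q-1$. Therefore $\sum_sf_x(u+sv_i)=f_x(v_i)=x_i$ for every $u$. Obtain $y^x$ by composing $f_x$ with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends 1 to 1. $\square$

Given $k\ge q^2$, take $d=\lfloor\log k/\log q\rfloor$. Since $m\ge q^{d-1}/(d-1)!$, we obtain a code with

$$|\Omega|\le k,\qquad m\ge q^{-2}\,k^{\,1-\log\log k/\log q}.\tag{1}$$

### 4.2. Reading a Parity with a Matching

Take $A=\Omega\times\{0,1\}$, and identify a word $y$ with the set of candidates $\{(u,y(u)):u\in\Omega\}$. Let $e_{i,b}(y)$ be the fraction of blocks of $\mathcal B_i$ on which the parity of $y$ differs from $b$. Note that $e_{i,0}+e_{i,1}=1$.

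**Parity Test.** The test for $(i,b)$ uses a random mask $\sigma\in\{0,1\}^q$. Take the truth table of a uniformly random affine function on $\mathbb F_2^{\log q}$, and add $b$ to its first entry. There are $2q$ possible masks, all of parity $b$. The entries of $\sigma$ are uniform and pairwise independent.

Fix an order on each block of $\mathcal B_i$, so that each $u\in\Omega$ receives a mask bit $\sigma_u$. The slots are the pairs $(B,h)$ with $B\in\mathcal B_i$ and $1\le h\le q$. The costs are

$$c\big((u,\ell),(B,h)\big)=\begin{cases}(\ell\oplus\sigma_u)\lceil h/2\rceil/q&\text{if }u\in B,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Put $g=1/(4q^2)$ and $\kappa=(q+5)/(16q)$. For every word $y$, the parity test for $(i,b)$ satisfies*

$$\mathbb E\,c(y,S)=|\Omega|\,\big(\kappa+g\,e_{i,b}(y)\big).$$

*Proof.* Edges between blocks have the maximum cost, so some optimal matching stays within blocks. Suppose a block contains $w$ positions with $y(u)\oplus\sigma_u=1$. They take its $w$ cheapest slots, at total cost

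$$\frac1q\sum_{h=1}^w\lceil h/2\rceil=\frac{w^2+2w+\mathbf 1[w\text{ odd}]}{4q}.$$

Pairwise independence gives $\mathbb E(w^2+2w)=q(q+5)/4$, whatever $y$ is. The number $w$ is odd exactly when the parity of $y$ on the block differs from $b$. Now sum over the $|\Omega|/q$ blocks. $\square$

### 4.3. The Lower Bound

Add a *position test*, with one slot for each $u\in\Omega$. This slot has cost 0 for $(u,0)$ and $(u,1)$, and cost 1 for all other candidates. The resulting game has width $K=|\Omega|$ and size $O(qK^2)$. We analyze it by Assouad's method (see Tsybakov, 2009).

**Lemma 5.** *For every rule that selects $\hat\mu\subseteq A$ from $N$ sampled tests, there are a distribution $P$ and a word $y$ with $H_P(y)\le2K$ and*

$$\mathbb EH_P(\hat\mu)-H_P(y)\ge\frac{K}{48q^2}\min\{1,\sqrt{m/N}\}.$$

*Proof.* Put $\delta=\frac13\min\{1,\sqrt{m/N}\}$. For $x\in\{0,1\}^m$, define $P_x$ as follows. With probability $1/2$, use the position test. Otherwise choose $i$ uniformly, choose a bit $b$ that equals $x_i$ with probability $(1+\delta)/2$, and use a parity test for $(i,b)$.

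Adding a candidate at an empty position increases $|\mu|$ by 1 and lowers the position test's contribution to $H_{P_x}$ by 1. Removing one of two candidates at the same position lowers $|\mu|$ by 1 and raises the parity tests' contribution by at most 1. Neither step increases $H_{P_x}$, so we may assume that $\hat\mu$ is a word $\hat y$. Every word has objective at most $2K$, and Lemma 4 gives

$$H_{P_x}(\hat y)-H_{P_x}(y^x)=\frac{Kg\delta}{m}\sum_{i=1}^m e_{i,x_i}(\hat y).\tag{2}$$

Suppose $x$ and $x'$ differ only in bit $i$. The Kullback–Leibler divergence between the laws of their samples is at most $\frac Nm\delta\ln\frac{1+\delta}{1-\delta}\le3N\delta^2/m\le1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. Thus

$$\mathbb E_x\,e_{i,x_i}(\hat y)+\mathbb E_{x'}\,e_{i,x'_i}(\hat y)\ge1/2 .$$

For uniform $x$, the expectation of (2) is therefore at least $Kg\delta/4$, and some $x$ attains this bound. $\square$

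*Proof of Theorem 2.* Use the code in (1), apply Lemmas 1 and 5, and pad to batch size $k$. For $q=k^{o(1)}$ the pool has $O(q^2k^2)\le k^3$ points. It does not depend on $N$, and

$$\rho_N(\mathcal D)\ge1+\frac{\min\{1,\sqrt{m/N}\}}{768\sqrt2\,q^3}.\tag{3}$$

For the first claim take $\log q=\lceil\sqrt{\log k\log\log k}\rceil$, so that $m\ge k/q^3$. For the second take the least admissible $q\ge(\log k)^{2/\gamma}$, so that $m\ge k^{1-\gamma/2}/q^2\ge k^{1-\gamma}$. $\square$

*Proof of Theorem 3.* Take the least admissible $q\ge\log^2k$. Use (1) with $k^{3c_0}$ in place of $k$, which gives $m\ge k^{c_0}$. Apply Lemma 2 with $\eta=1/(400q^2)$. If $c_0$ is small enough, the pool has at most $k$ points before padding and at most $2k$ after. For $N\le m$, Lemma 5 gives

$$\rho_N(\mathcal D)\ge\frac{1-\eta}{1+\eta}\Big(1+\frac1{96q^2}\Big)=1+\Omega(q^{-2}).\qquad\square$$

## 5. Amplification to a Constant Factor

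A parity test separates right from wrong words by only $g$ per point. We enlarge this gap by running many tests on the coordinates of a product and applying a threshold to their total cost. The difficulty is that a learner need not return a product of words. We therefore add a second test, which penalizes sets that lack product structure.

### 5.1. The Product Game

Use Lemma 3 with $d=q$, so that $m\ge2^{q-1}$. Put

$$t=q^4\log q,\qquad\tau=t/16,\qquad K=|\Omega|^t,\qquad A=\Omega^t\times\{0,1\}^t .$$

Asymptotic notation in this section refers to $q\to\infty$. In particular, $\tau g^2\to\infty$. A candidate $(\omega,\ell)$ has *position* $\omega$ and *label* $\ell$. The slots of each test are indexed by $\Omega^t$, and all costs are 0 or 1.

Both tests start by choosing $r$ uniformly from $\{0,\dots,t/2-1\}$, and then a uniform $r$-element set $T\subseteq[t]$. Let $J=[t]\setminus T$. We call $\ell_T$ the *pattern* of a candidate.

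**Collision Test.** For each $\beta\in\{0,1\}^T$, choose an independent uniform permutation $\pi_\beta$ of $\Omega^J$. The candidate $(\omega,\ell)$ has cost 0 only at the slot $(\omega_T,\pi_{\ell_T}(\omega_J))$. This test is modeled on the partition systems of Feige (1998).

**Decoding Test.** Group the message bits into $m'=\lfloor m/8\rfloor$ bytes, and write $i_1,\dots,i_8$ for the indices in byte $i$. To define the test for $i$ and $b\in\{0,1\}^8$, split the first $8\tau$ elements of $J$ into consecutive groups $J_1,\dots,J_8$ of size $\tau$. For each $j\in J_h$, draw an independent parity test for $(i_h,b_h)$. Index its slots by $\Omega$ and call its cost $c_j$. The candidate $(\omega,\ell)$ has cost 0 at slot $v$ exactly when $\omega$ and $v$ agree outside the eight groups and

$$\sum_{j\in J_h}c_j\big((\omega_j,\ell_j),v_j\big)\le\tau(\kappa+g/4)\qquad\text{for }h=1,\dots,8.\tag{4}$$

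**Distributions.** Under $P_x$, use a collision test with probability $0.73$. Otherwise use a decoding test, with $i$ uniform and $b$ equal to byte $i$ of $x$. Let $\bar P$ be the same distribution with $b$ uniform.

**Lemma 6.** *The $K$-element set $\mu^x=\{(\omega,(y^x(\omega_j))_{j\le t}):\omega\in\Omega^t\}$ satisfies $H_{P_x}(\mu^x)\le(1+o(1))K$.*

*Proof.* In $\mu^x$ the pattern is determined by $\omega_T$, so every collision test has cost 0. In a decoding test, apply an optimal matching for $y^x$ in each grouped coordinate, and leave the other coordinates fixed. This is a bijection from positions to slots. For a uniform position and random masks, the summands in (4) are independent and lie in $[0,1]$. They have mean $\kappa$ by Lemma 4. By Chebyshev's inequality, (4) fails with probability $O(1/(\tau g^2))=o(1)$. $\square$

### 5.2. Large Pieces Are Nearly Products

A *fiber* consists of the positions with a given value of $\omega_T$. A random fiber is obtained by drawing $T$ as above and then $\omega_T$ uniformly. The *density* of a set of candidates in a fiber is its size divided by $|\Omega|^{|J|}$.

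A *layer* is a set with at most one candidate at each position. A *piece* $G$ of a layer consists of its candidates in one fiber that have one given pattern. Write $p(G)$ for its density. For $j\in J$ and $u\in\Omega$, let $y_j^G(u)$ be the majority value of $\ell_j$ among the members of $G$ with $\omega_j=u$, breaking ties arbitrarily. Define

$$\Delta(G)=|\Omega|^{-|J|}\sum_{(\omega,\ell)\in G}\#\{j\in J:\ell_j\ne y^G_j(\omega_j)\}.$$

The next lemma is a local direct product statement. The idea of conditioning on the answers in random coordinates comes from Feige and Kilian (2000); see also Dinur and Steurer (2014).

**Lemma 7.** *For every layer, $\mathbb E\sum_Gp(G)\Delta(G)\le9$, where the sum is over its pieces in a random fiber.*

*Proof.* Fix a piece of density $p$. Among the positions of its fiber with $\omega_j=u$, let $p_{j,b}(u)$ be the fraction holding a member of the piece with $\ell_j=b$. Put $p_j=p_{j,0}+p_{j,1}$, so that $\mathbb E_up_j=p$. Define

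$$V(G)=\sum_{j\in J}\mathbb E_u(p_j-p)^2,\qquad D(G)=\sum_{j\in J}\mathbb E_u\,2p_{j,0}p_{j,1}.$$

The functions $p_j(\omega_j)-p$ are projections of the indicator of the piece's positions onto mutually orthogonal subspaces. Hence $V(G)\le p$.

We also have, pointwise,

$$p\min(p_{j,0},p_{j,1})\le4p_{j,0}p_{j,1}+(p_j-p)^2 .$$

Indeed, if $p_j\ge p/2$ then $p\le4\max(p_{j,0},p_{j,1})$. Otherwise the left side is at most $p^2/4\le(p_j-p)^2$. Since $\Delta(G)=\sum_j\mathbb E_u\min(p_{j,0},p_{j,1})$, it follows that $p\,\Delta(G)\le2D(G)+V(G)$.

Let $C_r$, $V_r$ and $D_r$ be the expectations of $\sum_Gp(G)^2$, $\sum_GV(G)$ and $\sum_GD(G)$ given $|T|=r$. Then $C_r,V_r\in[0,1]$. Moving $j$ into $T$ and fixing $\omega_j=u$ replaces a piece by two pieces of densities $p_{j,0}(u)$ and $p_{j,1}(u)$. Averaging over $j$ and $u$ gives

$$C_{r+1}=C_r+\frac{V_r-D_r}{t-r}.$$

Summing over $r<t/2$ yields $\sum_rD_r/(t-r)\le2$. The average of $D_r$ is therefore at most 4, and the required expectation is at most $2\cdot4+1$. $\square$

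### 5.3. The Cost of Not Knowing the Message

**Lemma 8.** *Every $\mu\subseteq A$ satisfies $H_{\bar P}(\mu)\ge(1.524-o(1))K$.*

*Proof.* We may assume $|\mu|\le2K$. Split $\mu$ into layers by taking the first candidate at each position, then the second, and so on. Put $L=10^3$ and $\epsilon=10^{-6}$. A piece is *large* if it belongs to one of the first $L$ layers and has density at least $\epsilon$. Each fiber has at most $L/\epsilon$ large pieces.

In a given fiber, let $\alpha$ be the total density of the large pieces, and let $\lambda$ be the density of the remaining candidates. Zero-cost edges stay within fibers. Let $U_{\rm col}$ and $U_{\rm dec}$ be the expected fractions of the fiber's slots missed by a maximum zero-cost matching in the two tests. Averaging over a random fiber,

$$H_{\bar P}(\mu)/K=\mathbb E\big[\alpha+\lambda+1.46\,U_{\rm col}+0.54\,U_{\rm dec}\big].\tag{5}$$

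**Collision Cost.** Let $\zeta$ be $L\epsilon$ plus the fraction of positions in the fiber holding more than $L$ candidates. Then $\mathbb E\zeta\le L\epsilon+2/L=0.003$.

For a pattern $\beta$, let $f_\beta$ be the fraction of positions holding a candidate with that pattern. Independence of the permutations gives $U_{\rm col}=\prod_\beta(1-f_\beta)$. We have $f_\beta\le\alpha_\beta+\lambda_\beta$, where $\alpha_\beta$ is the density of the large pieces with pattern $\beta$, and $\lambda_\beta$ is the fraction of positions holding some other candidate with that pattern. Moreover, $\lambda_\beta\le\zeta$ and $\sum_\beta\lambda_\beta\le\lambda$.

If $\alpha\le1$, the inequality $e^{-z}\le1-z+z^2$ for $z\ge0$ gives

$$1-f_\beta\ge(1-\alpha_\beta)e^{-\lambda_\beta}-\zeta(\alpha_\beta+\lambda_\beta).$$

Errors at most add when numbers in $[0,1]$ are multiplied. Hence

$$U_{\rm col}\ge(1-\alpha)_+e^{-\lambda}-\zeta(\alpha+\lambda),\tag{6}$$

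which also holds trivially when $\alpha>1$.

**Decoding Cost.** Call a member of a large piece $G$ *stray* if $\ell_j\ne y_j^G(\omega_j)$ for more than $q$ coordinates $j\in J$. Let $\xi$ be the density of stray candidates. Lemma 7 gives $\mathbb E\xi\le9L/(\epsilon q)=o(1)$.

Fix a large piece $G$ and a byte index $i$. Say that $b$ *fits* $G$ if, for every $h$, the average of $e_{i_h,b_h}(y_j^G)$ over $j\in J_h$ is below $1/2$. At most one of the 256 values of $b$ fits.

Suppose $b$ does not fit, and choose $h$ for which this average is at least $1/2$. For each $j\in J_h$ and each mask, duality for the assignment problem gives potentials $\varphi_j,\psi_j$ on $\Omega$ such that

$$\varphi_j(u)+\psi_j(v)\le c_j\big((u,y_j^G(u)),v\big)$$

and whose total is the optimal matching cost of $y^G_j$. They can be taken in $[-1,1]$. To see this, replace $\varphi_j$ by $\min_v(c_j-\psi_j)$, shift both potentials so that $\min\varphi_j=0$, and replace $\psi_j$ by $\min_u(c_j-\varphi_j)$.

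Put $\Phi(\omega)=\sum_{j\in J_h}\varphi_j(\omega_j)$ and $\Psi(v)=\sum_{j\in J_h}\psi_j(v_j)$. Take expectations over the masks and over uniform positions and slots in the fiber. Each sum has independent terms, and Lemma 4 gives

$$\mathbb E\Phi+\mathbb E\Psi\ge\tau(\kappa+g/2).$$

On the other hand, by (4), a zero-cost edge from a non-stray member of $G$ satisfies

$$\Phi(\omega)+\Psi(v)\le\tau(\kappa+g/4)+q\le\tau(\kappa+3g/8)$$

for large $q$. So one endpoint of this edge has potential at least $\tau g/16$ below its mean. By Chebyshev's inequality, the expected fraction of such positions and slots is $O(1/(\tau g^2))$. They cover all these edges, so the non-stray members of $G$ can fill only an expected $o(1)$ fraction of the slots at zero cost.

Pieces that $b$ fits have expected total density at most $\alpha/256$. Summing over the boundedly many large pieces, we obtain

$$U_{\rm dec}\ge(1-\lambda)_+-\alpha/256-\xi-o(1).\tag{7}$$

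**Combining the Tests.** For all $\alpha,\lambda\ge0$,

$$\alpha+\lambda+1.46(1-\alpha)_+e^{-\lambda}+0.54(1-\lambda)_+\ \ge\ 1+1.46/e\ >\ 1.537.$$

For $\alpha\ge1$ the left side is at least $1.54$. For $\alpha=0$ it decreases on $\lambda\in[0,1]$ and increases afterwards. For $\alpha\in[0,1]$ it is affine in $\alpha$, which proves the inequality.

A fiber with $\alpha+\lambda>2$ contributes more than 2 to (5). On every other fiber, apply (6) and (7). Since $\mathbb E\alpha\le2$,

$$H_{\bar P}(\mu)/K\ge1.537-1.46\cdot2\cdot0.003-0.54\cdot\tfrac2{256}-o(1)\ge1.524-o(1).\qquad\square$$

*Proof of Theorem 4.* We first reduce the number of collision tests. By Hoeffding's inequality and a union bound over the $2^{|A|}$ sets $\mu$, some multiset of $O(|A|)$ collision tests preserves every expected collision cost to within $K/1000$. Use the uniform distribution on this multiset, which does not depend on $x$. Lemma 6 is unaffected, and Lemma 8 holds with $1.522$ in place of $1.524$. We have $|A|\le K^2$, and there are at most $256\,m\,2^t(2q)^{t}$ decoding tests. The game therefore has size $K^{O(1)}$.

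Draw $x$ uniformly, and tell the learner the index and value of every byte used in its sample. At most $N$ bytes are revealed, and the others remain uniform and independent of its output. The conditional average of $P_x$ is thus within total variation distance $N/m'$ of $\bar P$. If $N=o(m)$, then for large $q$,

$$\mathbb EH_{P_x}(\hat\mu)\ge(1.522-o(1))K-2KN/m'\ge1.52K .$$

Some fixed $x$ attains this bound. Lemma 6 and Lemma 2, with $\eta=10^{-3}$, now give a pool in $\mathbb R^3$ with $\rho_N\ge3/2$. It has at most $K^C$ points, for an absolute constant $C$.

Given $k$, choose the largest admissible $q$ with $K^C\le k$, and pad to batch size $k$. The pool then has at most $2k$ points. Since $\log K=q^5\log^2q$, we have $(\log k)^{1/6}=o(q)$. Hence $N\le2^{(\log k)^{1/6}}$ implies $N=o(m)$. $\square$

## 6. Conclusions

We determined the minimax relative excess cost of coordinated matching up to a factor $k^{o(1)}$. An exact BCM solution uses its simulations nearly optimally, and no other selection rule removes the nearly linear dependence on the batch size. These are worst-case statements. They do not say that a particular policy, such as maximum entropy, needs many simulations.

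At a fixed accuracy our bounds do not meet. For ratios below $3/2$, the required number of simulations lies between $2^{(\log k)^{1/6}}$ and $O(k\log n)$. By (3), an upper bound of $k^{o(1)}$ for every fixed accuracy would show that parity codes with constant block size need superpolynomial length, which to our knowledge is open. We also leave open the planar case and the ratios between $3/2$ and 2.

## A. Proof of Theorem 1

*Proof.* Let $\mu^*$ be an optimal batch, and drop the subscript $P$.

**One Simulation.** Order each $S$ by an optimal matching to $\mu^*$, and concatenate its points into a vector $X$. For an independent copy $S'$,

$$\mathbb EW(S,S')\le\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\mathbb EX\|^2\le2\,\mathrm{OPT}.$$

**Exact BCM.** Put $w(S)=\sqrt{W(\mu^*,S)}$ and $d_\mu=\sqrt{W(\mu,\mu^*)}$. By the triangle inequality, $\sqrt{W(\mu,S)}=w(S)+d_\mu u_\mu(S)$ with $|u_\mu|\le1$, where we take $u_{\mu^*}=0$. Let $P_N$ denote the empirical average, and set

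$$\hat w^2=P_Nw^2,\qquad Z_1=\max_\mu|(P-P_N)u_\mu^2|,\qquad Z_2=\max_\mu|(P-P_N)(u_\mu w)|.$$

An exact solution $\hat\mu$ has empirical cost at most $\hat w^2$, so $d_{\hat\mu}\le2\hat w$. Expanding the square gives

$$F(\hat\mu)-\mathrm{OPT}\le4\hat w^2Z_1+4\hat wZ_2 .$$

Nemirovski's inequality (Dümbgen et al., 2010) states that any $M$ square-integrable functions satisfy

$$\mathbb E\max_j|(P-P_N)f_j|^2\le\frac{C\log(2M)}N\,P\max_jf_j^2$$

for an absolute constant $C$. There are at most $n^k$ batches. With $\Lambda^2=C\log(2n^k)/N$, we get $\mathbb EZ_1^2\le\Lambda^2$ and $\mathbb EZ_2^2\le\Lambda^2\mathrm{OPT}$.

Cauchy–Schwarz gives $\mathbb E\hat wZ_2\le\Lambda\,\mathrm{OPT}$. Replacing the first sample $S_1$ by an independent copy changes $Z_1$ by at most $1/N$, so

$$\mathbb E\hat w^2Z_1=\mathbb E\,w(S_1)^2Z_1\le(\Lambda+1/N)\,\mathrm{OPT}.$$

This proves the general bound.

**The Line.** Regard batches as sorted vectors, so that $W(\mu,S)=\|\mu-S\|^2$. Then $F(\mu)=\|\mu-\mathbb ES\|^2+V$, where $V=\mathbb E\|S-\mathbb ES\|^2$. Let $z$ be the distance from the sample mean to $\mathbb ES$, so that $\mathbb Ez^2=V/N$. The batch $\hat\mu$ is nearest to the sample mean, and hence $\|\hat\mu-\mathbb ES\|\le\|\mu^*-\mathbb ES\|+2z$. Its expected excess cost is at most $4\sqrt{\mathrm{OPT}\cdot V/N}+4V/N\le8\,\mathrm{OPT}/\sqrt N$. $\square$

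## B. Proof of Lemma 1

*Proof.* Make $R=25q$ copies of every test, with distinct slots, and map a test to a uniformly random copy. Take orthonormal vectors $e_0$, $e_a$ for the candidates, and $e_v$ for the slots. With $\theta=1/(8q)$, place

$$a\mapsto\frac{e_0+e_a}{\sqrt2},\qquad v\mapsto\theta\Big(e_0+\sum_{a\in A}(1-c(a,v))e_a\Big)+\beta_ve_v ,$$

where $\beta_v$ makes the norm 1. All inner products are nonnegative, so squared distances are at most 2. Also,

$$\langle a,v\rangle=\frac{\theta(2-c(a,v))}{\sqrt2}\ge\frac\theta{\sqrt2},\qquad\langle v',v\rangle\le\theta^2(1+2q)\le\frac{9\theta}{32}\quad(v'\ne v).$$

The first identity proves part 2.

For part 1, replace a slot $v'$ of the batch by any unused candidate, keeping each matching otherwise unchanged. If the sampled copy does not contain $v'$, the cost falls by at least $2\theta/3$. It contains $v'$ with probability at most $1/R$, and then the cost rises by at most 2. Since $(R-1)\cdot2\theta/3\ge2$, the expected cost does not increase. Repeat until no slot remains. $\square$

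## C. Proof of Lemma 2

Under squared costs, mass moves almost freely along a finely spaced chain of points shared by both sets. This device is due to Andoni et al. (2018). We must also control batches that omit parts of the chains or use slots as centers. The costs between 1 and 3 follow the usual facility location reduction (Guha & Khuller, 1999).

*Proof.* Make $R=\lceil2/\eta\rceil$ copies of every test. Call the candidates and the copied slots *nodes*, and let $n_1\le Rn_0$ be their number. Define $d(a,v)=1+2c(a,v)$ between a candidate and a slot, and $d=2$ between distinct nodes of the same kind. This is a metric.

**The Pool.** Place the $j$th node at $10n_1^6(j,j^2,j^3)$. Join every candidate $a$ to every slot $v$ by a segment, and delete an open interval of length $\sqrt{d(a,v)}$ centered at its midpoint. The *star* of a node is the union of the remaining half-segments that contain it.

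We claim that points in the stars of distinct nodes $p,p'$ have squared distance at least $d(p,p')$. This is clear if they lie on the same segment. Otherwise, recall that no three nodes are collinear and no four are coplanar. Before scaling, their coordinates are positive integers at most $n_1^3$. The cross product formulas for distances then give two bounds for the unscaled configuration:

- Lines through disjoint pairs of nodes are at least $1/(3n_1^6)$ apart.
- A node is at least $1/(2n_1^3)$ from the line through two others.

The first bound handles disjoint segments. If two segments share a node, one of the two points lies in the half away from that node, and half of the second bound applies. After scaling, the distance is at least 2 in both cases, which proves the claim.

Subdivide every half-segment so finely that its squared step lengths sum to at most $\eta/2$. Let $X$ consist of the subdivision points, including the ends of the gaps but excluding the nodes. The pool is $X$ together with the nodes, and has $(n_0/\eta)^{O(1)}$ points. The batch size is $|X|+K$. A test is mapped to $X\cup S$, where $S$ is a uniformly random copy of it.

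**Part 1.** Let $|\mu|=K$, and take an optimal perfect matching of $\mu$ to $S$. For each matched pair $(a,v)$, move every point of $X\cup\mu$ on its segment one step towards $v$. These segments are disjoint, and each costs at most $1+2c(a,v)+\eta$. Thus

$$F_P(X\cup\mu)\le H_P(\mu)+\eta K\le(1+\eta)H_P(\mu).$$

**Part 2.** Given a batch $\mu'$, let $\chi(p)$ be its number of points in the star of $p$, minus the number of points of $X$ there. This is an integer at most 1. Let $\mu$ be the set of candidates with $\chi=1$, and let $\nu$ be the set of slots with $\chi=1$.

Map each point to the node of its star. By the claim, $W(\mu',X\cup S)$ is at least the minimum $d$-cost of matching the two resulting multisets. Since $d$ is a metric, their common elements can be cancelled. What remains of the first multiset is exactly $\mu\cup(\nu\setminus S)$. What remains of the second contains $S\setminus\nu$.

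Every remaining edge costs at least 1, so $W\ge|\nu\setminus S|$. Now designate one remaining occurrence of each $v\in S\setminus\nu$. It is matched either to some $a\in\mu$ at cost $1+2c(a,v)$, or to a slot at cost 2. All other members of $\mu$ pay at least 1. Hence

$$W(\mu',X\cup S)\ge|\mu|+2c(\mu,S)-2|S\cap\nu|.$$

Each slot belongs to $S$ with probability at most $1/R$. Therefore

$$\mathbb E|S\cap\nu|\le\frac{\mathbb E|\nu\setminus S|}{R-1}\le\frac{F_P(\mu')}{R-1}.$$

It follows that $F_P(\mu')\ge\frac{R-1}{R+1}H_P(\mu)\ge(1-\eta)H_P(\mu)$. $\square$
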